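\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Short Proof of Consistent Structure Selection\\ in Dynamic Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Ha2026} showed that the number of factors and the filter length of a finite-order dynamic factor model can be selected consistently from least-squares fits over a fixed grid, by ratios of residual norms or by information criteria. We give a short, self-contained proof of these theorems under the same assumptions. The assumptions are strong factors, a spectral-norm bound on the errors, and separation from models with too few factors, together with nondegenerate errors for the ratios and the logarithmic criterion. The statistical part of the proof reduces to one consequence of Weyl's inequality, which handles all the selection rules at once. The algebraic part, which trades lags for additional factors, reduces to one Lagrange interpolation identity.
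\end{abstract}

\section{Introduction}

A dynamic factor model describes a large panel by a few latent series and finitely many of their lags. Two integers must be chosen before it can be used: the number $q$ of series and the number $m$ of consecutive dates at which they enter. Static methods recover only the product $qm$. \citet{Bai2007} and \citet{AW2007} recover $q$ when the factors follow a finite-order vector autoregression.

\citet{Ha2026} recovers both integers without that restriction. The method fits each candidate $(q,m)$ by least squares and compares the residuals, through dynamic versions of the eigenvalue ratio of \citet{AH2013} and of the information criteria of \citet{Bai2002}. The main results of that paper, its Theorems 1--3 and Corollary 2, state that these rules are consistent. They assume a fixed grid of candidates, strong factors, errors of small spectral norm, and, depending on the rule, separation and nondegeneracy conditions (Assumptions \ref{A1}--\ref{A5} below).

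This paper gives a simpler proof of all four results, with the same hypotheses and conclusions. It rests on two observations.

The first is that every fitted residual differs from the error matrix by a matrix of bounded rank. Weyl's inequality then bounds the squared spectral norm of the residual by its sum of squares, minus a quantity that is the same for all candidates. Read in one direction, this bound shows that a correct model leaves a residual of small spectral norm. Read in the other, it shows that an incorrect model has a large sum of squares and that no model can overfit by much.

The second is that lags are easy to trade for factors in the Lagrange basis of lag polynomials. In that basis, one filtered series and its first $m-1$ lags can supply any chosen $m$ of the basis polynomials. The trade becomes a matter of counting.

\subsection{Related literature and contributions}

The only earlier proof of these theorems known to us is that of \citet{Ha2026}. It constructs equivalent representations from a block cyclic permutation matrix, an observability matrix, and a recursion for the kernel of the resulting filter. Six lemmas follow. Among other steps, they prove consistency of the fitted common component by nuclear-norm duality, pass from there to the residual norms, and separately expand differences of sums of squares and bound the cross terms. We keep the division of candidates into three classes and the lower bounds on residual norms from that paper. The closing comparisons of ratios and penalties also follow it, and go back to \citet{AH2013} and \citet{Bai2002}.

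Our contribution is to shorten the two substantial steps. First, the matrix construction is replaced by the identity \eqref{eq:identity}. Second, the estimation-error bound, the expansion and the cross terms are all replaced by the inequality \eqref{eq:key}. One lemma then serves every selection rule. Weyl's inequality is the only result we quote.

Both tools have precedents. \citet{BaiNg2020} simplify the static theory by means of matrix norms, and \citet{GOS2019} apply Weyl's inequality to residuals in factor models. The fact that fitting boundedly many factors to noise gains at most a multiple of its squared spectral norm is used by \citet{BSW2011} and \citet{MW2015}. Summing the squares of Weyl's inequalities is a standard proof of the Eckart--Young theorem. We leave the first singular value out of that sum, which is what links the two norms.

The algebraic step amounts to finding a polynomial matrix with a block Sylvester matrix of full rank. \citet{HB1998} treat a single input series. \citet{SB2011} treat several inputs using pure delays, a construction that would require $q\ge q_0\lceil m_0/m\rceil$ here. \citet{VD2018} show, within the theory of minimal bases, that generic polynomial matrices have full Sylvester rank, and this also implies Proposition \ref{P1}. Our argument is direct and explicit. Its cyclic allocation is the wrap-around rule of \citet{McN1959}. Cyclic allocations have been combined with polynomials having prescribed zeros in coding theory, for instance by \citet{HASH2018}.

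We do not revisit the other results of \citet{Ha2026}, which concern factor estimation and the lag order of a vector autoregression for the factors. Section \ref{sec:model} sets out the model, Section \ref{sec:est} gives the residual inequality, and Section \ref{sec:select} states the selection theorems. Section \ref{sec:concl} concludes, and the Appendix contains the proofs.

\paragraph{Notations.}
The singular values of a matrix $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, continued by zeros. Its spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$. The lag operator is $L$. Limits are taken as $N,T\to\infty$, at arbitrary relative rates, and
\[
a_{NT}=\frac{N+T}{NT}\to0 .
\]
We write $Y=\Omega_p(b)$ if for each $\epsilon>0$ there is $c>0$ such that $\mathbb P(Y<cb)\le\epsilon$ for all large $N,T$. We write $Y\asymp_p b$ if both $Y=O_p(b)$ and $Y=\Omega_p(b)$.

\section{Model, Assumptions, and Representations}\label{sec:model}

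\subsection{Model}

The observations $x_1,\ldots,x_T\in\mathbb R^N$ satisfy
\[
x_t=\sum_{k=0}^{m_0-1}\lambda_kf_{t-k}+\varepsilon_t,
\qquad f_t\in\mathbb R^{q_0},\quad \lambda_k\in\mathbb R^{N\times q_0},
\]
where the true structure $(q_0,m_0)$ is fixed. Put $r_0=q_0m_0$, $g_t=(f_t',\ldots,f_{t-m_0+1}')'$ and $\Gamma=(\lambda_0,\ldots,\lambda_{m_0-1})$. If $X$, $G$ and $E$ have rows $x_t'$, $g_t'$ and $\varepsilon_t'$, then
\[
X=C_0+E,\qquad C_0=G\Gamma'.
\]
Either $q_0,m_0\ge1$, or there is no common component, in which case $(q_0,m_0)=(0,0)$ and $C_0=0$.

For $q,m\ge1$, let $\mathcal C_{q,m}$ consist of the $T\times N$ matrices whose $t$-th row is
\[
\Big(\sum_{k=0}^{m-1}B_kh_{t-k}\Big)',\qquad t=1,\ldots,T,
\]
for some $B_k\in\mathbb R^{N\times q}$ and $h_{2-m},\ldots,h_T\in\mathbb R^q$. If $qm=0$, let $\mathcal C_{q,m}=\{0\}$. Each class contains $0$, and its members have rank at most $qm$.

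\subsection{Assumptions}

The assumptions are those of \citet{Ha2026} and carry the same numbers. Two are in force throughout.

\begin{assumption}[Strong factors]\label{A1}
$G'G/T$ and $\Gamma'\Gamma/N$ converge in probability to finite positive-definite $r_0\times r_0$ matrices.
\end{assumption}

\begin{assumption}[Weak errors]\label{A2}
$\|E\|=O_p\big(\sqrt{\max\{N,T\}}\big)$.
\end{assumption}

Assumption \ref{A1} is void when $r_0=0$. Assumption \ref{A2} says that $\|E\|^2/(NT)=O_p(a_{NT})$.

\subsection{Trading Lags for Factors}

Fix integers $q_{\max}\ge q_0$ and $m_{\max}\ge m_0$. The grid $S=\{0,\ldots,q_{\max}\}\times\{0,\ldots,m_{\max}\}$ is the disjoint union of
\begin{align*}
S_1&=\{(q,m)\in S: q\ge q_0,\ qm\ge r_0\},\\
S_2&=\{(q,m)\in S: qm<r_0\},\\
S_3&=\{(q,m)\in S: q<q_0,\ qm\ge r_0\}.
\end{align*}
Every structure in $S_1$ can reproduce the common component. This is the existence part of Proposition 1 of \citet{Ha2026}.

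\begin{proposition}[Exact representation]\label{P1}
If $q\ge q_0$ and $qm\ge r_0$, then $C_0\in\mathcal C_{q,m}$.
\end{proposition}

To see the idea, take $(q_0,m_0)=(2,3)$ and $(q,m)=(3,2)$, and set
\[
h_{1t}=(L-3)(f_{1t}+f_{2t}),\quad
h_{2t}=(L-2)(f_{1t}+2f_{2t}),\quad
h_{3t}=(L-1)(f_{1t}+3f_{2t}).
\]
Then $(L-2)h_{1t}$ and $(L-3)h_{2t}$ are two independent linear combinations of the coordinates of $(L-2)(L-3)f_t$, so they determine that vector. The other two pairs determine $(L-1)(L-3)f_t$ and $(L-1)(L-2)f_t$. These three quadratics span $1,L,L^2$. Hence $h_t$ and $h_{t-1}$ determine $f_t$, $f_{t-1}$ and $f_{t-2}$ linearly.

\section{Estimation}\label{sec:est}

For $(q,m)\in S$, let $\hat C_{q,m}$ be a global minimizer of $\|X-C\|_F$ over $C\in\mathcal C_{q,m}$, and let $\hat\delta_{q+1,m}=\|X-\hat C_{q,m}\|$. The selection rules use two measures of fit,
\[
V(q,m)=\frac{\|X-\hat C_{q,m}\|_F^2}{NT},
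\qquad
D(q,m)=\frac{\hat\delta_{q+1,m}^2}{NT}.
\]
The following inequality relates them. It is deterministic and uses no assumption.

\begin{proposition}[Residual inequality]\label{P2}
Let $K=r_0+q_{\max}m_{\max}$ and
\[
V_*=\frac{\|E\|_F^2-(K+1)\|E\|^2}{NT}.
\]
For every $(q,m)\in S$,
\begin{equation}\label{eq:key}
\frac{\sigma_{K+1}^2(E)}{NT}\ \le\ D(q,m)\ \le\ V(q,m)-V_* .
\end{equation}
\end{proposition}

The first inequality is essentially Lemma 1 of \citet{Ha2026}; the saving comes from the second. Since $V_*$ does not depend on $(q,m)$, it can be subtracted from $V$ without changing the model that is selected.

\section{Selecting the Number of Factors and the Filter Length}\label{sec:select}

\subsection{Selection by Ratios of Residual Norms}

Two further conditions keep the residual norms from being too small.

\begin{assumption}[Nondegenerate errors]\label{A3}
$\sigma_{k_{\max}+1}(E)=\Omega_p(\sqrt{N+T})$ for a fixed integer $k_{\max}\ge r_0+q_{\max}m_{\max}$.
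\end{assumption}

\begin{assumption}[Separation]\label{A4}
For all $0\le q<q_0$ and $1\le m\le m_{\max}$,
\[
\inf_{C\in\mathcal C_{q,m}}\|C_0-C\|=\Omega_p(\sqrt{NT}).
\]
\end{assumption}

Let $\hat q(m)$ and $\hat m(q)$ be the smallest maximizers of
\[
\frac{\hat\delta_{q,m}}{\hat\delta_{q+1,m}}\ \text{ over }1\le q\le q_{\max}
\qquad\text{and}\qquad
\frac{\hat\delta_{q+1,m-1}}{\hat\delta_{q+1,m}}\ \text{ over }1\le m\le m_{\max},
\]
respectively. A ratio with zero denominator is read as $+\infty$.

\begin{theorem}[Number of factors; \citealp{Ha2026}, Theorem 1]\label{T1}
Let $q_0,m_0\ge1$ and let Assumptions \ref{A1}--\ref{A4} hold. Fix $1\le m\le m_{\max}$, and suppose that $q_m^\star=\max\{q_0,\lceil r_0/m\rceil\}$ is at most $q_{\max}$. Then
\[
\mathbb P\{\hat q(m)=q_m^\star\}\to1 .
\]
Here $q_m^\star=q_0$ if $m\ge m_0$, and $q_m^\star=\lceil r_0/m\rceil$ if $m<m_0$.
\end{theorem}

\begin{theorem}[Filter length; \citealp{Ha2026}, Theorem 2]\label{T2}
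Let $q_0,m_0\ge1$ and let Assumptions \ref{A1}--\ref{A3} hold. Fix $q_0\le q\le q_{\max}$, and put $m_q^\star=\lceil r_0/q\rceil$. Then
\[
\mathbb P\{\hat m(q)=m_q^\star\}\to1 .
\]
Here $m_q^\star=m_0$ if $q=q_0$.
\end{theorem}

Thus, when $r_0\ge1$ and Assumptions \ref{A1}--\ref{A4} hold, computing $\hat q=\hat q(m_{\max})$ and then $\hat m(\hat q)$ recovers $(q_0,m_0)$ with probability tending to one.

\subsection{Selection by Information Criteria}

Let $\varphi(q,m)=qm+q$, and let $p_{NT}$ be a penalty sequence with
\begin{equation}\label{eq:pen}
p_{NT}\to0,\qquad p_{NT}/a_{NT}\to\infty .
\end{equation}
The three criteria are
\begin{align*}
PC(q,m)&=V(q,m)+\varphi(q,m)\,p_{NT},\\
DC(q,m)&=D(q,m)+\varphi(q,m)\,p_{NT},\\
IC(q,m)&=\log V(q,m)+\varphi(q,m)\,p_{NT}.
\end{align*}
The structures $(0,m)$ all have the same fit and the same penalty, so in this subsection we count them as the single structure $(0,0)$. The next two results allow $(q_0,m_0)=(0,0)$.

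\begin{theorem}[Joint selection; \citealp{Ha2026}, Theorem 3]\label{T3}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A4} and condition \eqref{eq:pen} hold. If $(\hat q,\hat m)$ minimizes $PC$ or $DC$ over $S$, then
\[
\mathbb P\{(\hat q,\hat m)=(q_0,m_0)\}\to1 .
\]
\end{theorem}

\begin{assumption}[Average error variance]\label{A5}
$\|E\|_F^2/(NT)\to_p\sigma_\varepsilon^2$ for a constant $\sigma_\varepsilon^2\in(0,\infty)$.
\end{assumption}

\begin{corollary}[Logarithmic criterion; \citealp{Ha2026}, Corollary 2]\label{C1}
Under the hypotheses of Theorem \ref{T3} and Assumption \ref{A5}, the same conclusion holds for a minimizer of $IC$.
\end{corollary}

\begin{remark}
The proofs give a little more than the statements.
\begin{enumerate}
\item Exact minimizers need not exist. It is enough that $\hat C_{q,m}\in\mathcal C_{q,m}$ attain the infimum of $\|X-C\|_F^2$ up to $O_p(N+T)$. This only adds $O_p(a_{NT})$ to the two upper bounds on $V$ in the proof of Lemma \ref{L1}.
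\item The penalty may be random, provided \eqref{eq:pen} holds in probability. The weight $\varphi$ may be any function whose unique minimizer over $S_1$ is $(q_0,m_0)$.
\item Theorem \ref{T3} and Corollary \ref{C1} do not depend on Proposition \ref{P1}. Their proof needs an exact representation only at the true structure.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:concl}

Under the assumptions of \citet{Ha2026}, the consistency of the ratio rules and of the information criteria follows from one polynomial identity and one singular-value inequality. The identity shows that every structure in $S_1$ contains the true common component. The inequality converts this into bounds on both residual norms, with no analysis of the estimation error.

\section{Appendix}

\subsection{Proof of Proposition \ref{P1}}

\begin{proof}
The case $r_0=0$ is trivial. Since zero loadings can be appended, we may assume $m\le m_0$.

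Write $1,\ldots,m_0$ repeatedly in a list of length $qm$, and cut the list into consecutive blocks $J_1,\ldots,J_q$ of length $m$. No block contains a repetition, and $qm\ge q_0m_0$. So each $s\in\{1,\ldots,m_0\}$ lies in at least $q_0$ blocks. Let $v_j=(1,j,\ldots,j^{q_0-1})'$. Any $q_0$ of $v_1,\ldots,v_q$ form a Vandermonde matrix and are therefore a basis of $\mathbb R^{q_0}$. With $u$ ranging over $\{1,\ldots,m_0\}$, define
\[
h_{jt}=\prod_{u\notin J_j}(L-u)\,v_j'f_t,
\qquad
\ell_s(z)=\prod_{u\ne s}(z-u).
\]
For $2-m\le t\le T$, the vector $h_t=(h_{1t},\ldots,h_{qt})'$ involves only $f_{2-m_0},\ldots,f_T$. Whenever $s\in J_j$,
\begin{equation}\label{eq:identity}
v_j'\,\ell_s(L)f_t=\prod_{u\in J_j\setminus\{s\}}(L-u)\,h_{jt}.
\end{equation}
The right side is a linear function of $\tilde h_t=(h_t',\ldots,h_{t-m+1}')'$, with coefficients that do not depend on $t$. For each $s$, the vectors $v_j$ with $s\in J_j$ span $\mathbb R^{q_0}$, so $\ell_s(L)f_t$ is such a function too. Up to scale, $\ell_1,\ldots,\ell_{m_0}$ are the Lagrange basis of the polynomials of degree less than $m_0$. Hence $g_t=M\tilde h_t$ for a fixed matrix $M$, and $\Gamma g_t=\sum_{k=0}^{m-1}B_kh_{t-k}$ with $(B_0,\ldots,B_{m-1})=\Gamma M$.
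\end{proof}

\subsection{Proof of Proposition \ref{P2}}

\begin{proof}
Weyl's inequality states that $\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B)$ for matrices of the same size and $i,j\ge1$ \citep[Theorem 3.3.16]{HJ1991}. Let $R=X-\hat C_{q,m}$. The matrix $E-R=\hat C_{q,m}-C_0$ has rank at most $K$, so
\[
\sigma_{i+K}(E)\le\sigma_i(R)\qquad\text{for all }i\ge1 .
\]
The case $i=1$ gives the first inequality in \eqref{eq:key}. Squaring and summing over $i\ge2$ gives
\[
\|R\|_F^2-\|R\|^2\ \ge\ \sum_{j\ge K+2}\sigma_j^2(E)\ \ge\ \|E\|_F^2-(K+1)\|E\|^2,
\]
which is the second.
\end{proof}

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}

\begin{lemma}[Orders of the residuals]\label{L1}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item[(a)] If $(q,m)\in S_1$, then $D(q,m)\le V(q,m)-V_*=O_p(a_{NT})$. If Assumption \ref{A3} also holds, then $D(q,m)\asymp_p a_{NT}$.
\item[(b)] If $(q,m)\in S_2$, or if $(q,m)\in S_3$ and Assumption \ref{A4} holds, then $D(q,m)\asymp_p1$.
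\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Proposition \ref{P1}, $C_0$ is a competitor in the least-squares problem. Thus $V(q,m)\le\|E\|_F^2/(NT)$, and
\[
V(q,m)-V_*\le\frac{(K+1)\|E\|^2}{NT}=O_p(a_{NT}).
\]
The remaining claims follow from \eqref{eq:key} and $K\le k_{\max}$.

(b) Since $0$ is a competitor,
\[
\sqrt{NT\,V(q,m)}\le\|X\|_F\le\|G\|_F\|\Gamma\|_F+\sqrt{\min\{N,T\}}\,\|E\|=O_p(\sqrt{NT}),
\]
so $D(q,m)\le V(q,m)=O_p(1)$. For the lower bound, we have $\hat\delta_{q+1,m}\ge\|C_0-\hat C_{q,m}\|-\|E\|$ and $\|E\|=o_p(\sqrt{NT})$. It therefore suffices to show that $\|C_0-\hat C_{q,m}\|=\Omega_p(\sqrt{NT})$.

On $S_3$ this follows from Assumption \ref{A4}. On $S_2$, the matrix $\hat C_{q,m}$ has rank less than $r_0$, while $\Gamma$ has rank $r_0$ with probability tending to one. In that event $\hat C_{q,m}w=0$ for some unit vector $w$ in the column space of $\Gamma$, and by Assumption \ref{A1},
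\[
\|C_0-\hat C_{q,m}\|\ge\|G\Gamma'w\|\ge\sigma_{r_0}(G)\,\sigma_{r_0}(\Gamma)=\Omega_p(\sqrt{NT}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
Each estimator maximizes $D(\theta_{j-1})/D(\theta_j)$ over $1\le j\le n$, for a chain of structures $\theta_0,\ldots,\theta_n$. For Theorem \ref{T1}, take $\theta_j=(j,m)$, $n=q_{\max}$ and $j^\star=q_m^\star$. For Theorem \ref{T2}, take $\theta_j=(q,j)$, $n=m_{\max}$ and $j^\star=m_q^\star$; this chain avoids $S_3$, so Assumption \ref{A4} is not needed.

In both cases $1\le j^\star\le n$, and $\theta_j\in S_1$ exactly when $j\ge j^\star$. By Lemma \ref{L1}, $D(\theta_j)\asymp_p1$ for $j<j^\star$, and $D(\theta_j)\asymp_p a_{NT}$ for $j\ge j^\star$. The ratio is therefore $\Omega_p(1/a_{NT})$ at $j^\star$ and $O_p(1)$ at each other index. Since $a_{NT}\to0$, the index $j^\star$ is the unique maximizer with probability tending to one.
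\end{proof}

\subsection{Proof of Theorem \ref{T3} and Corollary \ref{C1}}

\begin{proof}
Up to a term that does not depend on $(q,m)$, each criterion equals $W+\varphi\,p_{NT}$, where
\[
W=V-V_*\ \text{ for }PC,\qquad
W=D\ \text{ for }DC,\qquad
W=\log\Big(1+\frac{V-V_*}{V_*}\Big)\ \text{ for }IC .
\]
For $IC$, Assumptions \ref{A2} and \ref{A5} give $V_*\to_p\sigma_\varepsilon^2>0$, so we may work on the event $V_*>0$. In all three cases, \eqref{eq:key} and Lemma \ref{L1} give
\[
W\ge0\ \text{ on }S,\qquad
W(q_0,m_0)=O_p(a_{NT}),\qquad
W=\Omega_p(1)\ \text{ on }S_2\cup S_3 .
\]
By \eqref{eq:pen}, $W(q_0,m_0)=o_p(p_{NT})$. The criterion at $(q,m)\ne(q_0,m_0)$ thus exceeds its value at $(q_0,m_0)$ by
\[
W(q,m)+\big[\varphi(q,m)-\varphi(q_0,m_0)+o_p(1)\big]\,p_{NT}.
\]
If $(q,m)\in S_1$, then $q\ge q_0$ and $qm\ge r_0$, and at least one of these is strict. So $\varphi(q,m)>\varphi(q_0,m_0)$, while $W(q,m)\ge0$. If $(q,m)\notin S_1$, the first term is $\Omega_p(1)$ and the second is $o_p(1)$. In either case the excess is positive with probability tending to one. Since $S$ is finite, the result follows.
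\end{proof}

\end{document}
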